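\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\medskip\textsc{Step #1:}}

\title{L$^1$-bounds for martingales in two orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a permutation $\pi$, let $f_\pi$ be the largest function with
\[
 \E\Big|\sum_{i=1}^n X_i\Big| \;\ge\; f_\pi(\E|X_1|,\ldots,\E|X_n|)
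\]
whenever both $(X_1,\ldots,X_n)$ and $(X_{\pi(1)},\ldots,X_{\pi(n)})$ are
martingale difference sequences. For the identity, $f_\pi(a)$ is known to be
at most $\max_i a_i$. We show that it equals $\max_i a_i$ for the reversal,
but that
\[
 c\,\|a\|_2 \;\le\; \max_\pi f_\pi(a)\;\le\;\|a\|_2
\]
for all $n$ and $a\in{[0,\infty[}^n$, with an absolute constant $c>0$. So one
additional order, chosen in dependence on $a$, does as much as independence,
up to a constant factor. For nonincreasing $a$ one explicit permutation
suffices, and for constant $a$ a proportion of all permutations tending to
one will do. We also obtain a bound of optimal order for arrays that are
martingale differences both by rows and by columns.

The lower bounds rest on a packing lemma for squares in the plane.
\end{abstract}

{\small\noindent\emph{AMS subject classifications:} Primary 60G42, 60E15;
secondary 60G48, 05A05.

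\noindent\emph{Keywords:} Extremal problem, Khintchine inequality,
martingale, moment inequalities, permutation, strong martingale.}

\section{Introduction and main results}

How small can the first absolute moment of $S_n=\sum_{i=1}^n X_i$ be, given
those of the $X_i$, if the $X_i$ are martingale differences in two different
orders? For a single order, Mattner \& R\"osler~(2008) found the exact
answer. It shows that $\E|S_n|$ can be arbitrarily close to $1$ when
$\E|X_i|=1$ for every $i$, whereas independent centred summands would force
the order $\sqrt n$. This article shows that a second order can close the
whole gap, up to a constant factor, see Theorems~\ref{Thm best}
to~\ref{Thm array} below. We first fix some notation.

Let $n\in\N:=\{1,2,\ldots\}$. A sequence $(X_1,\ldots,X_n)$ of integrable
real random variables is a \emph{martingale difference sequence} if
$\E(X_i\,|\,X_1,\ldots,X_{i-1})=0$ for each $i$, which for $i=1$ means
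$\E X_1=0$. Its partial sums are $S_k:=\sum_{i=1}^kX_i$. For a permutation
$\pi$ of $\{1,\ldots,n\}$ we consider the assumption
\[
 \MG_\pi:\quad (X_i)_{i=1}^n \text{ and } (X_{\pi(i)})_{i=1}^n
 \text{ are martingale difference sequences}
\]
and define, for $a\in{[0,\infty[}^n$,
\[
 f_\pi(a)\;:=\;\inf\,\{\E|S_n| \,:\, \MG_\pi,\ \E|X_1|=a_1,\ldots,\E|X_n|=a_n\},
\]
the infimum being over all joint laws. Independent $X_i$ with the equally
likely values $\pm a_i$ satisfy every $\MG_\pi$, so that
\begin{equation}\label{upper}
 f_\pi(a)\;\le\;\|a\|_2\;:=\;\Big(\sum_{i=1}^n a_i^2\Big)^{1/2}.
\end{equation}
For the identity permutation, Theorem~1.1 of Mattner \& R\"osler~(2008),
which as they note is unaffected by requiring $\E X_1=0$, reads
\[
 f_{\mathrm{id}}(a)\;=\;\max\,\Big\{a_k-\sum_{i<k}a_i\Big\}_{k=1}^n\cup
 \Big\{\frac{a_k}2\Big\}_{k=3}^n .
\]
This lies between $\frac12\max_k a_k$ and $\max_k a_k$. The most obvious
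second order changes little.

\begin{thm}[The reversed order]\label{Thm rev}
Let $\rho(i):=n+1-i$. Then $f_\rho(a)=\max_{k=1}^n a_k$ for $n\in\N$ and
$a\in{[0,\infty[}^n$.
\end{thm}

Our main results are the next three theorems. In them, $c>0$ is an absolute
constant.

\begin{thm}[The best second order]\label{Thm best}
For $n\in\N$ and $a\in{[0,\infty[}^n$, we have
\[
 c\,\|a\|_2\;\le\;\max_\pi f_\pi(a)\;\le\;\|a\|_2 .
\]
\end{thm}

\begin{thm}[Explicit and typical second orders]\label{Thm typical}
Let $n\in\N$.

{\rm (a)} If $\pi$ lists the indices $i$ by increasing fractional part of
$i\sqrt2$, then $f_\pi(a)\ge c\,\|a\|_2$ for every nonincreasing
$a\in{[0,\infty[}^n$.

{\rm (b)} For each $r\in\N$, at least $(1-2^{-r})\,n!$ permutations $\pi$
satisfy $f_\pi(a)\ge c\,\|a\|_2$ simultaneously for all nonincreasing
$a\in{[0,\infty[}^n$ with $r a_1<\|a\|_2$.
\end{thm}

\begin{thm}[Rows and columns]\label{Thm array}
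If the array $(X_{uv}:1\le u\le m,\,1\le v\le m')$ is a martingale difference
sequence when read row by row, and also when read column by column, then
\begin{equation}\label{array}
 \E\Big|\sum_{u,v}X_{uv}\Big|\;\ge\;
 \frac{c}{\max\{m,m'\}}\sum_{u,v}\E|X_{uv}| .
\end{equation}
\end{thm}

The proofs are in Section~\ref{Proofs}. Those of Theorems~\ref{Thm best}
to~\ref{Thm array} are three applications of one packing inequality,
Lemma~\ref{Lem packing} in Section~\ref{Aux}. Before that, we comment on the
statements and relate them to earlier work.

Taking $r=\lceil\sqrt n\,\rceil-1$ in Theorem~\ref{Thm typical}(b) shows that
\[
 c\sqrt n\;\le\; f_\pi(1,\ldots,1)\;\le\;\sqrt n
\]
for all but a proportion $2^{1-\sqrt n}$ of the permutations. Thus the
identity and the reversal are exceptional. Since always $f_\pi(a)\ge a_1$, the
permutations in Theorem~\ref{Thm typical}(b) also satisfy
$f_\pi(a)\ge\min\{c,1/r\}\,\|a\|_2$ for every nonincreasing $a$.

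While proving Theorem~\ref{Thm rev} we will see that each $f_\pi$ is
subadditive and that
\begin{equation}\label{monotone}
 f_\pi(\1_A)\le 1\quad\text{if $\pi$ lists the elements of $A$ in increasing
 or in decreasing order.}
\end{equation}
By Erd\H os \& Szekeres~(1935), every $\pi$ admits such a set $A$ with at
least $\sqrt n$ elements, and then $f_\pi(\1_A)\le n^{-1/4}\|\1_A\|_2$. Hence
the permutation in Theorem~\ref{Thm best} has to depend on $a$, and
``nonincreasing'' cannot be omitted in Theorem~\ref{Thm typical}. Applying
\eqref{monotone} to a single row or column shows that \eqref{array} fails for
$c>1$, whatever $m$ and $m'$ are. If all $\E|X_{uv}|$ equal $1$, then
\eqref{array}, \eqref{monotone} and subadditivity place the infimum of the
left hand side of \eqref{array} between $c\min\{m,m'\}$ and $\min\{m,m'\}$.

The lower bounds in Theorems~\ref{Thm best} to~\ref{Thm array} persist, with
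a smaller $c$, if the partial sums in the two orders, started at $0$, are
merely submartingales. This is explained after the proof of
Lemma~\ref{Lem packing}. Our constants are poor. We determine neither the
best ones nor the order of magnitude of $f_\pi(a)$ for every pair $(\pi,a)$.

We now turn to related results. For a single order, Kemperman \& Smit~(1974)
obtained $\E|S_n|\ge\frac1{2n-1}\sum_i\E|X_i|$, where the factor is optimal.
For square arrays with $n$ entries, \eqref{array} replaces it by $c/\sqrt n$.

For independent centred summands, a lower bound of the order $\|a\|_2$
follows from Marcinkiewicz \& Zygmund~(1938), and Mattner~(2003) found the
optimal bound in the identically distributed case. The classical argument
also works if $\MG_\pi$ holds for all $n!$ permutations. Then every subsum is
a conditional expectation of $S_n$, so $\E|\sum\pm X_i|\le2\,\E|S_n|$ for all
signs, and Khintchine's inequality bounds $\E(\sum X_i^2)^{1/2}$, which is at
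least $\|a\|_2$, by a constant times $\E|S_n|$. With only two orders no such
square function bound holds, by the example following \eqref{monotone}. In
$\mathrm L^p$ with $1<p<\infty$ it holds already for one order, by
Burkholder~(1966). So our question is specific to $\mathrm L^1$.

The increments of a strong martingale in the sense of Cairoli \&
Walsh~(1975), over the cells of a rectangular grid, satisfy the assumption of
Theorem~\ref{Thm array}. Walsh~(1979) and Frangos \& Imkeller~(1988) extend
one-parameter inequalities to strong martingales, and Rzeszut~(2025) proves
one half of Davis' inequality for general two-parameter martingales with
commuting filtrations. Inequality \eqref{array} is of a different kind, as it
improves on what is true for one parameter, and it appears to be new even for
strong martingales. It fails for general two-parameter martingales. Indeed,
if $X_{uv}=Y_uY'_v$ for two independent martingale difference sequences, then
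we can have $\E|X_{uv}|=1$ throughout and $\E|\sum X_{uv}|$ close to $1$.

\section{Auxiliary inequalities}\label{Aux}

We take as known the following weak type inequality, see Burkholder~(1991).
If $(\Phi_j)_{j=k}^n$ and $(\Psi_j)_{j=k}^n$ are martingales for the same
filtration, with values in Euclidean spaces, and if $|\Psi_k|\le|\Phi_k|$ and
$|\Psi_j-\Psi_{j-1}|\le|\Phi_j-\Phi_{j-1}|$ for $j>k$, then
\begin{equation}\label{weak}
 \theta\,\PP(|\Psi_n|\ge\theta)\;\le\;2\,\E|\Phi_n|\qquad\text{for }\theta>0 .
\end{equation}
We write $x\wedge y$ for $\min\{x,y\}$ and $\Leb$ for Lebesgue measure.
Integrals without limits are over $\R$.

Our first lemma limits the extent to which the past and the future of a
martingale can both be large. It comes from integrating \eqref{weak} between
two levels, as in the usual proofs of $\mathrm L\log\mathrm L$ bounds.

\begin{lem}\label{Lem cut}
Let $X_1,\ldots,X_n$ be martingale differences for a filtration
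$(\cF_i)_{i=0}^n$. Let $k\in\{0,\ldots,n\}$, let $K\ge0$ be
$\cF_k$-measurable, and let
\[
 W\;=\;\Big(\sum_{\nu=1}^d\Big(\sum_{i\in A_\nu}X_i\Big)^2\Big)^{1/2}
\]
with disjoint nonrandom sets $A_1,\ldots,A_d\subset\{k+1,\ldots,n\}$. Then
\[
 \E(K\wedge W)\;\le\;\epsilon\,\E K+2\log(1/\epsilon)\,\E|S_n|
 \qquad\text{for }\epsilon\in{]0,1[}.
\]
\end{lem}

\begin{proof}
For $\theta>0$ let $F_\theta:=\{\epsilon K\le\theta<K\}\in\cF_k$. Applying
\eqref{weak} to $\Phi_j:=\1_{F_\theta}S_j$ and
$\Psi_j:=\1_{F_\theta}\big(\sum_{i\in A_\nu,\,i\le j}X_i\big)_{\nu=1}^d$ gives
$\PP(F_\theta\cap\{W\ge\theta\})\le\frac2\theta\,\E(\1_{F_\theta}|S_n|)$.
The claim follows by Fubini's theorem, since
\[
 K\wedge W\;\le\;\epsilon K+\int_0^\infty\1_{F_\theta\cap\{W\ge\theta\}}\dd\theta
 \qquad\text{and}\qquad
 \int_0^\infty\1_{F_\theta}\frac{\dd\theta}\theta\;\le\;\log\frac1\epsilon .
 \qedhere
\]
\end{proof}

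The second lemma is deterministic, and it is here that having two orders
pays. It elaborates the observation, which is the planar case of Loomis \&
Whitney~(1949), that a set of area $\alpha$ has a coordinate projection of
length at least $\sqrt\alpha$.

\begin{lem}\label{Lem plane}
Let $g:\R^2\to{[0,\infty[}$ be measurable and bounded, with bounded support.
Put
\begin{align*}
 K(s)&:=\int g(s,t)\dd t, &
 W(s)&:=\Big(\int_s^\infty\!\!\int g(x,t)^2\dd t\dd x\Big)^{1/2},\\
 K'(t)&:=\int g(s,t)\dd s, &
 W'(t)&:=\Big(\int_t^\infty\!\!\int g(s,y)^2\dd s\dd y\Big)^{1/2}.
\end{align*}
Then
\[
 \iint g\;\le\;\sqrt2\,\Big(\int K\wedge W+\int K'\wedge W'\Big).
\]
\end{lem}

Here and below, primes refer to the second coordinate and never denote
derivatives.

\begin{proof}
Consider the bounded sets $H:=\{K>W\}$ and $H':=\{K'>W'\}$, and put
$\alpha:=\int_HW$ and $\alpha':=\int_{H'}W'$. The integral of $g$ over the
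complement of $H\times H'$ is at most
$\int_{\R\setminus H}K+\int_{\R\setminus H'}K'$. So it is enough to prove
\begin{equation}\label{HH}
 \iint_{H\times H'}g\;\le\;\sqrt2\,(\alpha+\alpha').
\end{equation}
Let $\psi(s):=\int g(s,t)^2\dd t$ and
$\phi(w):=\Leb\{t\in H':W'(t)\ge w\}$, so that $\int_0^\infty\phi=\alpha'$.
As $W(s)^2=\int_s^\infty\psi$, the function $W^2$ maps the measure
$\psi(s)\dd s$ to Lebesgue measure on $[0,\int\psi]$. Hence $\psi=0$ almost
everywhere on $\{W=0\}$, and
\[
 \int_{\{W>0\}}\frac{\phi(W(s))}{W(s)}\,\psi(s)\dd s
 \;\le\;\int_0^\infty\frac{\phi(\sqrt v)}{\sqrt v}\dd v\;=\;2\alpha'.
\]
By the Cauchy--Schwarz inequality, first in $t$ and then in $s$, the integral
of $g$ over $\{(s,t)\in H\times H':W(s)\le W'(t)\}$ is therefore at most
\[
 \int_{H\cap\{W>0\}}\sqrt{\psi(s)\,\phi(W(s))}\dd s\;\le\;\sqrt{2\alpha\alpha'}.
\]
By symmetry, the same bound holds for the part where $W(s)\ge W'(t)$. Now
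\eqref{HH} follows from $2\sqrt{\alpha\alpha'}\le\alpha+\alpha'$.
\end{proof}

Let us call $(X_1,\ldots,X_n)$ \emph{fair along} $(s_1,\ldots,s_n)\in\R^n$ if
for some permutation $\sigma$ we have $s_{\sigma(1)}\le\ldots\le s_{\sigma(n)}$
and $(X_{\sigma(i)})_{i=1}^n$ is a martingale difference sequence.

\begin{lem}\label{Lem packing}
Let $s_i,t_i,\lambda_i\in[0,\tau]$ for $i\in\{1,\ldots,n\}$, and let
$G\subset\{1,\ldots,n\}$ be such that $\lambda_i\in\{2^k:k\in\Z\}$ for
$i\in G$. Assume that
\begin{align}
 &i,j\in G,\ i\ne j,\ s_i\le s_j,\ |t_i-t_j|<\lambda_i+\lambda_j
 &&\Longrightarrow\quad s_i+\lambda_i\le s_j,\ \lambda_i\ge\lambda_j,
 \label{P1}\\
 &i\in G,\ j\notin G,\ s_j<s_i+\lambda_i
 &&\Longrightarrow\quad \lambda_j\ge\lambda_i .\label{P2}
\end{align}
If $(X_1,\ldots,X_n)$ is fair along $(s_i)$ and also along $(t_i)$, then
\[
 \sum_{i\in G}\lambda_i\,\E|X_i|\;\le\;7000\,\tau\,\E|S_n|
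 +320\sum_{j\notin G}\lambda_j\,\E|X_j| .
\]
\end{lem}

One may picture $i\in G$ as a square of side $\lambda_i$ with a corner at
$(s_i,t_i)$. By \eqref{P1}, these squares are disjoint and stacked in the
$s$-direction, the larger ones first. Lemmas~\ref{Lem cut}
and~\ref{Lem plane} will handle all but one summand of each size $\lambda_i$.
The remaining summands have to show up in a partial sum unless others cancel
them, and Steps 4 to 6 below go through the possibilities.

\begin{proof}[Proof of Lemma \ref{Lem packing}]
We may assume $G\neq\emptyset$. For $i\in G$ let
\[
 J_i:={[s_i,s_i+\lambda_i[},\qquad J'_i:={[t_i,t_i+\lambda_i[},\qquad
 \Delta_i:={]t_i-\lambda_i,t_i+\lambda_i[}.
\]
By \eqref{P1},
\begin{equation}\label{disjoint}
 \text{the rectangles $J_i\times\Delta_i$ with $i\in G$ are pairwise disjoint.}
\end{equation}
We put
\[
 K(s):=\sum_{i\in G}|X_i|\1_{J_i}(s),\qquad
 Y(s):=\max_{i\in G}|X_i|\1_{J_i}(s),\qquad
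 V(s):=\Big(\sum_{j:\,s_j>s}X_j^2\Big)^{1/2},
\]
and define $K',Y',V'$ in the same way from the $J'_i$ and $t_j$. For $i\in G$
and $s=s_i+h\in J_i$, let $Z_i(s)$ be the sum of all $X_j$ with $s_j>s$ and
$t_i-h<t_j\le t_i+h$. Let further
\begin{gather*}
 U(s):=\Big(\sum_{i\in G:\,s\in J_i}Z_i(s)^2\Big)^{1/2},\qquad
 S(t):=\sum_{j:\,t_j\le t}X_j,\\
 M:=\int K\wedge V,\qquad M':=\int K'\wedge V',\qquad M^*:=\int K\wedge U,\\
 T:=\sum_{i\in G}\lambda_i|X_i|=\int K=\int K',\qquad
 R:=\sum_{j\notin G}\lambda_j|X_j| .
\end{gather*}
Finally, for $\theta>0$ let $E_\theta:=\{i\in G:|X_i|>\theta\}$ and
$\ell(\theta):=\max\{\lambda_i:i\in E_\theta\}$, with $\max\emptyset:=0$, and
put $D:=\int_0^\infty\ell(\theta)\dd\theta$.

We proceed in seven steps. In the first six, the values of $X_1,\ldots,X_n$
are fixed.

\step{1} $T\le4(M+M')+8\int Y+8\int Y'$.

\textsc{Proof:} We apply Lemma~\ref{Lem plane} to
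$g:=\sum_{i\in G}\lambda_i^{-1}|X_i|\1_{J_i\times J'_i}$, which has the
marginals $K,K'$ and the integral $T$. By \eqref{disjoint},
\[
 W(s)^2\;\le\;V(s)^2+\sum_{i\in G}X_i^2\1_{J_i}(s)\;\le\;V(s)^2+K(s)Y(s).
\]
So $W\le V+\frac18K+2Y$ and hence $\int K\wedge W\le M+\frac18T+2\int Y$. The
same holds with primes. As $\sqrt2\le2$, we obtain
$T\le2(M+M')+\frac12T+4\int Y+4\int Y'$.

\step{2} $T\le12(M+M')+16D$.

\textsc{Proof:} Let $E_\theta\ne\emptyset$ and
$\bar s:=\max\{s_i:i\in E_\theta\}$. Then $V(s)>\theta$ for $s<\bar s$. As
$K\ge Y$, it follows that
\[
 \{Y>\theta\}\;=\;\bigcup_{i\in E_\theta}J_i\;\subset\;
 \{K\wedge V>\theta\}\cup{[\bar s,\bar s+\ell(\theta)[}.
\]
Taking measures and integrating over $\theta$ gives $\int Y\le M+D$. In the
same way $\int Y'\le M'+D$, and Step~1 yields the claim.

\medskip
To bound $D$, we select from each class of indices $i\in G$ with a common
value of $\lambda_i$ one index maximizing $|X_i|$. Let $\Gamma$ be the set of
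selected indices. The sets $\Theta_i:=\{\theta>0:\ell(\theta)=\lambda_i\}$
with $i\in\Gamma$ are disjoint, and $\Theta_i\subset{]0,|X_i|[}$. With
$\mu_i:=\Leb\Theta_i$, we thus have
\begin{equation}\label{Gamma}
 D=\sum_{i\in\Gamma}\lambda_i\mu_i,\qquad \mu_i\le|X_i|,\qquad
 \sum_{i\in\Gamma:\,\lambda_i\le x}\lambda_i\le2x\quad\text{for }x\ge0,
\end{equation}
the last because we are summing distinct powers of $2$. For $i\in\Gamma$ let
\[
 B_i\;:=\;\{j\ne i\,:\,t_j\in\Delta_i,\ s_j<s_i+\lambda_i\}.
\]
Let $\Gamma_1$ consist of the $i\in\Gamma$ with
$\sum_{j\in B_i\setminus G}|X_j|\ge\frac15|X_i|$, let $\Gamma_2$ consist of
those with $\sum_{j\in B_i\cap G}|X_j|\ge\frac15|X_i|$, and let
$\Gamma_3:=\Gamma\setminus(\Gamma_1\cup\Gamma_2)$.

\step{3} \textsl{Let $i\in\Gamma$. Then $\lambda_j\ge\lambda_i$ for
$j\in B_i$, and the $J_j$ with $j\in B_i\cap G$ are disjoint subsets of
${]-\infty,s_i[}$.}

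\textsc{Proof:} For $j\in B_i\setminus G$ use \eqref{P2}. If
$j\in B_i\cap G$, then \eqref{P1} excludes $s_i\le s_j$, and so \eqref{P1}
with $i$ and $j$ interchanged gives $s_j+\lambda_j\le s_i$ and
$\lambda_j\ge\lambda_i$. In particular all these $\Delta_j$ contain $t_i$, so
the $J_j$ are disjoint by \eqref{disjoint}.

\step{4} $\sum_{i\in\Gamma_1}\lambda_i\mu_i\le10R$.

\textsc{Proof:} By Step~3 and \eqref{Gamma}, the sum is at most
\[
 5\sum_{i\in\Gamma_1}\lambda_i\sum_{j\in B_i\setminus G}|X_j|
 \;\le\;5\sum_{j\notin G}|X_j|\sum_{i\in\Gamma:\,\lambda_i\le\lambda_j}\lambda_i
 \;\le\;10R.
\]

\step{5} $\sum_{i\in\Gamma_2}\lambda_i\mu_i\le10M$.

\textsc{Proof:} For $i\in\Gamma_2$ let
\[
 \phi_i\;:=\;\sum_{j\in B_i\cap G}
 \Big(\mu_i\wedge\frac{\lambda_i|X_j|}{\lambda_j}\Big)\1_{J_j}.
\]
Since $\lambda_j\ge\lambda_i$ here,
\[
 \int\phi_i\;\ge\;\lambda_i\sum_{j\in B_i\cap G}(\mu_i\wedge|X_j|)
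 \;\ge\;\lambda_i\Big(\mu_i\wedge\frac{|X_i|}5\Big)
 \;\ge\;\frac{\lambda_i\mu_i}5 .
\]
The last inequality in \eqref{Gamma} gives $\sum_{i\in\Gamma_2}\phi_i\le2K$.
By Step~3, we also have $\phi_i\le\mu_i\1_{]-\infty,s_i[}$. For fixed $s$,
the sets $\Theta_i$ with $s_i>s$ are disjoint subsets of ${]0,V(s)[}$, and so
$\sum_{i\in\Gamma_2}\phi_i\le V$. Hence
$\sum_{i\in\Gamma_2}\int\phi_i\le2M$.

\step{6} $\sum_{i\in\Gamma_3}\lambda_i\mu_i\le5M^*+5\int_0^{2\tau}|S(t)|\dd t$.

\textsc{Proof:} Let $i\in\Gamma_3$, $\theta\in\Theta_i$ and
$h\in{]0,\lambda_i[}$. Then
\[
 S(t_i+h)-S(t_i-h)-Z_i(s_i+h)
\]
equals $X_i$ plus a sum of some $X_j$ with $j\in B_i$, and so has modulus
greater than $\frac35|X_i|>\frac35\theta$. Thus one of $|S(t_i+h)|$,
$|S(t_i-h)|$ and $U(s_i+h)$ exceeds $\theta/5$. Also
$K(s_i+h)\ge|X_i|>\theta$, and $S(t)=0$ for $t<0$. Letting $h$ vary, we get
\[
 \lambda_i\;\le\;\Leb\{t\in[0,2\tau]:5|S(t)|>\theta\}
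 +\Leb\{s:5(K\wedge U)(s)>\theta\}.
\]
It remains to integrate over $\theta\in\Theta_i$ and to sum over
$i\in\Gamma_3$.

\step{7} \textsl{For $\epsilon\in{]0,1[}$, each of $\E M$, $\E M'$ and
$\E M^*$ is at most}
\[
 \epsilon\,\E T+2\tau\log(1/\epsilon)\,\E|S_n|.
\]

\textsc{Proof:} The three integrands vanish outside $[0,\tau]$. Fix
$s\in[0,\tau]$ and enumerate the indices as in the definition of fairness
along $(s_i)$. Then $\{i:s_i\le s\}$ is an initial segment, and $K(s)$ depends
only on the corresponding $X_i$. Both $V(s)$ and $U(s)$ are formed from the
later variables in the way $W$ is in Lemma~\ref{Lem cut}. For $U(s)$, the
index sets are disjoint because the $\Delta_i$ with $s\in J_i$ are, by
\eqref{disjoint}. We apply Lemma~\ref{Lem cut} and integrate over $s$. For
$M'$ we use fairness along $(t_i)$ instead.

\medskip
Steps 2, 4, 5 and 6 combine to
\[
 T\;\le\;172M+12M'+80M^*+80\int_0^{2\tau}|S(t)|\dd t+160R .
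\]
Fairness along $(t_i)$ gives $\E|S(t)|\le\E|S_n|$. So Step~7 with
$\epsilon=1/528$ yields
\[
 \E T\;\le\;\tfrac12\E T+(528\log528+160)\,\tau\,\E|S_n|+160\,\E R .
\]
As $\E T<\infty$ and $528\log528+160<3500$, the lemma follows.
\end{proof}

The martingale property entered this proof only through Lemma~\ref{Lem cut}
and through $\E|S(t)|\le\E|S_n|$. Suppose now that $(0,S_1,\ldots,S_n)$ is
just a submartingale. Then $\E|S_k|\le2\,\E(S_k)_+\le2\,\E|S_n|$. Moreover,
the variables $d_i:=\E(X_i|\cF_{i-1})\ge0$ satisfy $\E\sum d_i\le\E|S_n|$,
and replacing each $X_i$ by $X_i-d_i$ changes $W$ and $S_n$ by at most
$\sum d_i$. So Lemma~\ref{Lem cut} holds with $4\log(1/\epsilon)+1$ in place
of $2\log(1/\epsilon)$, and Lemma~\ref{Lem packing} holds for submartingales
with $15000$ in place of $7000$. This gives the extension announced in
Section~1.

\section{Proofs of the main results}\label{Proofs}

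\begin{proof}[Proof of Theorem \ref{Thm rev} and of \eqref{monotone}]
Under $\MG_\rho$, the natural order gives $\E(S_n-S_k\,|\,X_k)=0$ and the
reversed order gives $\E(S_{k-1}\,|\,X_k)=0$. Hence $\E(S_n\,|\,X_k)=X_k$,
which proves $f_\rho(a)\ge\max_ka_k$.

For the converse we use a reversible random walk whose step lengths are the
resistances of the edges, a standard way of obtaining martingales, compare
Doyle \& Snell~(1984). Let $N\ge3$ and $z:=2\sum_{j=1}^NN^{-j}$. Let
$(\xi_0,\ldots,\xi_n)$ be the stationary Markov chain on $\Z/N\Z$ with
\[
 \PP(\xi_0=j-1,\,\xi_1=j)\;=\;\PP(\xi_0=j,\,\xi_1=j-1)\;=\;N^{-j}/z
 \qquad\text{for }j\in\{1,\ldots,N\}.
\]
For these $j$, put $X_k:=N^j$ if $(\xi_{k-1},\xi_k)=(j-1,j)$, and $X_k:=-N^j$
if $(\xi_{k-1},\xi_k)=(j,j-1)$. Each of the $2N$ possible steps contributes
$\pm1/z$ to $\E X_k$, and at each state one step of either sign starts and one
of either sign ends. So $\E|X_k|=2N/z$ and
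$\E(X_k\,|\,\xi_{k-1})=\E(X_k\,|\,\xi_k)=0$. The Markov property, used in both
directions of time, now yields $\MG_\rho$.

If $X_k>0>X_{k+1}$, then $X_k+X_{k+1}=0$, and the pairs $\{k,k+1\}$ for which
this happens are disjoint. Hence
\[
 |S_n|\;\le\;\sum_{k=1}^n|X_k|-2\sum_{k=1}^{n-1}X_k\1_{\{X_k>0>X_{k+1}\}}.
\]
From a state $j\in\{1,\ldots,N-1\}$, the chain moves to $j-1$ with
probability $N/(N+1)$. So each term of the last sum has expectation at least
$\frac{N-1}z\cdot\frac N{N+1}$, and
\[
 \E|S_n|\;\le\;\frac{2N}z\Big(n-(n-1)\frac{N-1}{N+1}\Big).
\]
Rescaling and letting $N\to\infty$, we get $f_\rho(1,\ldots,1)\le1$ for every
$n$. Placing such a sequence on a set $A$, with $X_i:=0$ for $i\notin A$,
proves \eqref{monotone}.

As Mattner \& R\"osler~(2008) observe for one order, the martingale
conditions are linear in the law of $X=(X_1,\ldots,X_n)$. So if $X$ and
$\tilde X$ satisfy $\MG_\pi$, then so does the vector obtained by choosing
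between $2X$ and $2\tilde X$ with an independent fair coin. It follows that
$f_\pi$, which is clearly positively homogeneous, is subadditive. Decomposing
$a$ into its level sets, $a=\sum_\nu\beta_\nu\1_{A_\nu}$ with $\beta_\nu\ge0$
and $\sum_\nu\beta_\nu=\max_ka_k$, we conclude from \eqref{monotone} that
$f_\rho(a)\le\max_ka_k$.
\end{proof}

Each of the following proofs gives its own absolute constant, and $c$ is the
least of these.

\begin{proof}[Proof of Theorem \ref{Thm best}]
In view of \eqref{upper}, only the lower bound needs a proof, and we may
assume $\|a\|_2=1$. The natural order will be that of the $t_i$ in
Lemma~\ref{Lem packing}, and we have to construct the $s_i$.

Let $I:=\{i:a_i>0\}$. For $i\in I$, let $\lambda_i$ be the power of $2$ with
$\lambda_i\le a_i<2\lambda_i$, and let $\lambda_i:=0$ otherwise. Then
$w:=\sum_i\lambda_i^2\in[\frac14,1]$. With $x\in{[0,4[}$ still to be chosen,
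put
\[
 t_i\;:=\;x+\sum_{j<i}\lambda_j^2\;\in\;[0,5].
\]
For $i\in I$, let $Q_i$ be the dyadic interval
${[4\lambda_ik,4\lambda_i(k+1)[}$, with $k\in\Z$, that contains $t_i$. We
call $i$ \emph{central} if ${]t_i-\lambda_i,t_i+\lambda_i[}\subset Q_i$, and
use the familiar device of a random shift, compare Nazarov, Treil \&
Volberg~(2003). For uniformly distributed $x$, each $i\in I$ is central with
probability $\frac12$. So we can fix $x$ such that the sum of $\lambda_i^2$
over the central $i$ is at least $w/2$.

For $i,j\in I$, write $j\prec i$ if $Q_j\supsetneq Q_i$, or if $Q_j=Q_i$ and
$j<i$. This is a strict partial order. Let
$s_i:=\sum_{j\prec i}\lambda_j$. Then
\begin{equation}\label{stack}
 j\prec i\quad\Longrightarrow\quad s_j+\lambda_j\le s_i,\ \lambda_j\ge\lambda_i .
\end{equation}
For fixed $j$, the intervals ${[t_i,t_i+\lambda_i^2[}$ with $j\prec i$ are
disjoint, start in $Q_j$, and have lengths at most $\lambda_j$. Their total
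length is therefore at most $5\lambda_j$, and
\[
 \sum_{i\in I}\lambda_i^2s_i\;=\;\sum_{j\in I}\lambda_j
 \sum_{i:\,j\prec i}\lambda_i^2\;\le\;5w .
\]
So the indices with $s_i>20$ contribute at most $w/4$ to $\sum\lambda_i^2$,
and the set $G$ of all central $i$ with $s_i\le20$ satisfies
\[
 \sum_{i\in G}\lambda_ia_i\;\ge\;\sum_{i\in G}\lambda_i^2\;\ge\;\frac w4
 \;\ge\;\frac1{16}.
\]

Keeping all $t_j$, we now redefine $s_j:=21$ and $\lambda_j:=0$ for every
$j\notin G$. Then \eqref{P2} is vacuous. If $i,j\in G$ are distinct and
$|t_i-t_j|<\lambda_i+\lambda_j$, then $Q_i$ and $Q_j$ meet by centrality, so
that $i\prec j$ or $j\prec i$. Hence \eqref{stack} gives \eqref{P1}. Choose
$\pi$ with $s_{\pi(1)}\le\ldots\le s_{\pi(n)}$. Any process satisfying
$\MG_\pi$ is fair along $(s_i)$ and along $(t_i)$, and
Lemma~\ref{Lem packing} with $\tau=21$ yields
$\frac1{16}\le7000\cdot21\,f_\pi(a)$.
\end{proof}

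\begin{proof}[Proof of Theorem \ref{Thm typical}]
This time the natural order will be that of the $s_i$. Let $t_1,t_2,\ldots$
be distinct points of $[0,1]$, let $\pi$ be given by
$t_{\pi(1)}<\ldots<t_{\pi(n)}$, and let $\delta\le\frac18$ be a power of $2$.
Throughout, $q$ ranges over $\{1,2,4,\ldots\}$. We call an element $i$ of a
set $I\subset\N$ \emph{$q$-crowded in $I$} if $|t_i-t_j|<2\delta/q$ for some
other $j\in I$. We call $q$ \emph{good} if each set of $q$ consecutive
integers with least element in $\{1,\ldots,q^2\}$ has at most $q/8000$
elements that are $q$-crowded in it.

Let $a$ be nonincreasing with $\|a\|_2=1$. We claim that
\begin{equation}\label{claim}
 f_\pi(a)\;\ge\;\frac\delta{84000}\qquad\text{if every $q\ge1/a_1$ is good.}
\end{equation}
The set $C_q:=\{i:1/q\le a_i<2/q\}$ consists of consecutive integers and is
empty for $q<1/a_1$. It lies in $\{1,\ldots,q^2\}$, since $ia_i^2\le1$. We
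cut each nonempty $C_q$ into blocks of $q$ consecutive indices, the last block
being possibly shorter, and give each of these blocks the weight $1/q$. The
total weight of all blocks is at most
\[
 \sum_q\Big(\frac{\sharp C_q}q+1\Big)\frac1q\;\le\;\|a\|_2^2+2\;=\;3 .
\]
For $i\in C_q$, let $\lambda_i:=\delta/q$, let $s_i$ be the total weight of
all blocks preceding that of $i$, and let $i$ belong to $G$ unless it is
$q$-crowded in its block. If $a_i=0$, let $\lambda_i:=0$, $s_i:=3$ and
$i\notin G$.

Then $(s_i)$ is nondecreasing, $(\lambda_i)$ is nonincreasing and constant on
blocks, and $s_j\ge s_i+\lambda_i$ whenever $j$ comes after the block of $i$.
This gives \eqref{P2}. It also gives \eqref{P1}, because distinct $i,j\in G$
with $|t_i-t_j|<\lambda_i+\lambda_j$ lie in different blocks. A block in
$C_q$ contributes at most $\frac q{8000}\cdot\frac{2\delta}{q^2}$ to
$\sum_{j\notin G}\lambda_ja_j$, so this sum is at most $6\delta/8000$. As
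$\lambda_i\ge\delta a_i/2$, Lemma~\ref{Lem packing} with $\tau=3$ yields
\[
 \frac\delta2\;\le\;\sum_{i=1}^n\lambda_ia_i
 \;\le\;21000\,f_\pi(a)+321\cdot\frac{6\delta}{8000}
 \;\le\;21000\,f_\pi(a)+\frac\delta4,
\]
which proves \eqref{claim}.

(a) Let $t_i$ be the fractional part of $i\sqrt2$. For $k\in\N$ and $p\in\Z$
we have $|k\sqrt2-p|\ge1/(4k)$, since otherwise
$1\le|2k^2-p^2|<(2\sqrt2\,k+1)/(4k)<1$. Hence $|t_i-t_j|\ge1/(4|i-j|)$ for
$i\ne j$. With $\delta=\frac18$, no set of $q$ consecutive integers has a
$q$-crowded element. So every $q$ is good, and \eqref{claim} applies.

(b) Let the $t_i$ be independent and uniformly distributed on $[0,1]$, so
that $\pi$ is uniformly distributed. Fix a set $I$ of $q$ consecutive
integers, and call $i\in I$ \emph{late} if $|t_i-t_j|<2\delta/q$ for some
$j\in I$ with $j<i$. Given $t_1,\ldots,t_{i-1}$, this has probability at most
$4\delta$. The points $t_j$ with $j\in I$ not late have mutual distances at
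least $2\delta/q$, so at most two of them are at distance less than
$2\delta/q$ from any given point. If such a $j$ is $q$-crowded, then $t_j$ is
that close to some $t_i$ with $i$ late. Hence $I$ has at most three times as
many $q$-crowded elements as late ones. Summing over the possible sets of
late elements, we see that $I$ has more than $q/8000$ elements that are
$q$-crowded with probability at most
\[
 2^q(4\delta)^{q/24000}\;\le\;8^{-q},
\]
where we have fixed $\delta$ so small that $(4\delta)^{1/24000}\le\frac1{16}$.
The probability that some $q>r$ is not good is therefore at most
$\sum_{q>r}q^28^{-q}\le\sum_{q>r}2^{-q}\le2^{-r}$. Outside this event,
\eqref{claim} applies to every nonincreasing $a$ with $ra_1<\|a\|_2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm array}]
The array is fair along $s_{uv}:=u$ and along $t_{uv}:=v$. Let
$\lambda_{uv}:=\frac12$ and let $G$ be the whole index set. Two distinct
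indices whose $t$-values differ by less than $1$ lie in the same column and
in different rows, so \eqref{P1} holds. Lemma~\ref{Lem packing} with
$\tau=\max\{m,m'\}$ gives \eqref{array} with $c=1/14000$.
\end{proof}

\end{document}
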